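\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\stab}{\mathrm{stab}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hR}{\widehat{R}}

\title{Bootstrap SGD: Sharp Stability Bounds and\\ the Price of Robust Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
Bootstrap SGD runs stochastic gradient descent on $B$ resamples of size $m$ drawn from $n$ examples and combines the resulting models. Christmann and Lei bounded its stability and its generalization gap when the models are averaged. This paper strengthens their results in two ways. For averaging, the Lipschitz assumption and all terms containing $B$ or $m$ are removed from their optimistic generalization bound. The stability bounds are then extended to every trimmed mean, including the median. For the classical bootstrap $m=n$ with a constant step size, and for most other resample sizes, the best worst-case stability attainable at each level of robustness is determined up to universal constants. Trimmed means attain it. For small resamples, the median can have a generalization gap of order $\sqrt B$ times the worst-case gap of the mean.
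\end{quote}

\section{Introduction}

Bagging fits one model to each of several bootstrap samples and merges the fits \cite{Breiman}. Christmann and Lei \cite{CL} considered this procedure with stochastic gradient descent (SGD) as the base algorithm and distinguished three ways of merging. Type 1 averages the parameters, Type 2 averages the predictions, and Type 3 returns the median of the predictions. The last rule, called bragging in \cite{Buhlmann}, is the only one of the three that tolerates failed runs.

Stability analysis of bagging goes back to \cite{EEP}. For convex, smooth and Lipschitz losses, \cite{CL} proved $\ell_1$- and $\ell_2$-stability bounds for Types 1 and 2 and deduced generalization bounds that improve as $Bm$ grows. No stability bound was given for Type 3. Yang, Lei and Christmann \cite{YLC} recently treated other base learners and added excess risk bounds. They also average, and for convex SGD they keep the Lipschitz assumption and obtain stability bounds of the same order as \cite{CL}. The assumption-free guarantees of Soloff, Barber and Willett \cite{SBW} concern averages as well. These analyses rely on the linearity of the mean, which robust rules lack.

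Write $H=\sum_{t=1}^T\eta_t$ for the sum of the step sizes. We prove the following results.
\begin{itemize}
\item For Types 1 and 2, the optimistic generalization bound that \cite{CL} obtains for Type 1 in the limit $B\to\infty$ holds for every $B$ and $m$. Moreover, the Lipschitz constant can be replaced by the size of the gradients met in training (Theorem~\ref{thm:gen}).
\item We extend the stability bounds to the mean that discards the $r$ largest and the $r$ smallest predictions (Theorem~\ref{thm:upper}). The case $r=0$ gives back the known rates, and the largest $r$ gives, to our knowledge, the first bounds for Type 3. If all runs share a starting point, an isoperimetric argument yields a bound that is uniform in $B$ and $r$.
\item We prove matching lower bounds for \emph{all} rules that tolerate $r$ failed runs (Theorem~\ref{thm:minimax}). For $m=n\le T$, step size $\eta$ and unit Lipschitz constants, the optimal worst-case stability has order
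\begin{equation}\label{eq:headline}
\frac{\eta\log \bar K}{\log\big(1+\frac nT\log\log \bar K\big)},\qquad
\bar K=\max\Big\{16,\ \min\Big\{\frac{B}{B-2r},\sqrt B,\sqrt n\Big\}\Big\}.
\end{equation}
Robustness also costs generalization. For small resamples, the worst-case gap of Type 3 has order $\sqrt B H/n$, while that of Type 2 is $O(H/n)$ (Theorem~\ref{thm:genlower}).
\end{itemize}

Section~\ref{sec:background} fixes the notation. Upper bounds are stated in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:discussion} discusses what remains open, and Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}

\subsection{Algorithmic Stability}

Let $S=(z_1,\dots,z_n)$ with $z_i=(x_i,y_i)$ and $n\ge2$. Real-valued predictors $h_\bw$ are indexed by the elements of a separable Hilbert space, and $f(\bw;z)=\ell(h_\bw(x),y)\ge0$ is the loss at $z=(x,y)$. Suppose that a randomized algorithm produces the predictor $h_S$. If $z_1,\dots,z_n,z$ are i.i.d., its expected population and empirical risks are
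\[
R=\E[\ell(h_S(x),y)],\qquad \hR=\frac1n\sum_{i=1}^n\E[\ell(h_S(x_i),y_i)],
\]
and $R-\hR$ is its generalization gap. All maps are assumed measurable and all risks finite. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The relation $S\sim\widetilde S$ means that two datasets differ in at most one example.

\begin{definition}[Prediction stability]
The stability of the algorithm is
\[
\stab=\sup_{S\sim\widetilde S}\ \sup_x\ \E_A|h_S(x)-h_{\widetilde S}(x)|,
\]
where $\E_A$ integrates over the random choices of the algorithm, which are the same for both datasets.
\end{definition}

If $\ell(\cdot,y)$ is $G_\ell$-Lipschitz for every $y$, exchanging $z_i$ with an independent copy gives the standard inequality \cite{BE,HRS}
\begin{equation}\label{eq:stabgen}
|R-\hR|\le G_\ell\,\stab .
\end{equation}
The following conditions are those of \cite{CL}.

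\begin{assumption}\label{as:smooth}
Each $f(\cdot;z)$ is convex and $L$-smooth, that is, its gradient is $L$-Lipschitz. The step sizes satisfy $0<\eta_t\le1/L$.
\end{assumption}
\begin{assumption}\label{as:h}
For every $x$, the map $\bw\mapsto h_\bw(x)$ is $G_h$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:lip}
Each $f(\cdot;z)$ is $G$-Lipschitz.
\end{assumption}

\subsection{Bootstrap SGD}

\begin{definition}[Bootstrap SGD \cite{CL}]
Let $1\le m\le n$. Run $b\in[B]$ draws $i_{b,1},\dots,i_{b,m}$ uniformly from $[n]$ and $j_{b,1},\dots,j_{b,T}$ uniformly from $[m]$, all independently. With $\iota_{b,t}=i_{b,j_{b,t}}$, it computes
\[
\bw^{(b)}_{t+1}=\bw^{(b)}_t-\eta_t\nabla f(\bw^{(b)}_t;z_{\iota_{b,t}}),\qquad t\in[T],
\]
and returns $\bw^{(b)}=\bw^{(b)}_{T+1}$. The starting points $\bw_1^{(b)}$ are i.i.d.\ and independent of the data and the indices. We speak of a \emph{fixed start} if they are deterministic, as in the default choice $\bw_1^{(b)}=0$ of \cite{CL}.
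\end{definition}

Type 1 predicts with the parameter $A(S)=\frac1B\sum_b\bw^{(b)}$. An \emph{aggregation rule} $M:\R^B\to\R$ instead gives the predictor $h_S(x)=M(h_{\bw^{(1)}}(x),\dots,h_{\bw^{(B)}}(x))$, whose stability we denote by $\stab(M)$. Let $v_{(1)}\le\dots\le v_{(B)}$ be the ordered entries of $\bv\in\R^B$.

\begin{definition}[Robust aggregation]
Let $0\le r<B/2$ be an integer. A rule $M$ is \emph{$r$-robust} if $v_{(r+1)}\le M(\bv)\le v_{(B-r)}$ for all $\bv$. The \emph{trimmed mean} is the $r$-robust rule
\[
M_r(\bv)=\frac1J\sum_{k=r+1}^{B-r}v_{(k)},\qquad J=B-2r .
\]
\end{definition}

Thus $M$ is $r$-robust exactly when, whichever $r$ entries are corrupted, its output stays in the range of the others. Its finite-sample breakdown point is then at least $r/B$. Type 2 is $M_0$, and Type 3 is $M_r$ with $r=\lfloor(B-1)/2\rfloor$.

We call $D_{b,i}=\sum_t\eta_t\I[\iota_{b,t}=i]$ the \emph{exposure} of example $i$ in run $b$. Its law does not depend on $b$ or $i$, and we put $D=D_{1,n}$. We also set
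\[
\kappa=\min\Big\{\frac{B}{B-2r},\sqrt B\Big\},\qquad
\mu=\max\Big\{\max_t\eta_t,\frac Hm\Big\},\qquad \nu=\frac H\mu\ge1 .
\]
For a constant step size, $\nu=\min\{m,T\}$. Since $\Pr\{j_{1,s}=j_{1,t}\}=1/m$ for $s\ne t$,
\begin{equation}\label{eq:moments}
\E D=\frac Hn,\qquad \E D^2\le\frac1n\sum_t\eta_t^2+\frac{H^2}{mn}+\frac{H^2}{n^2}\le\frac{3\mu H}{n}.
\end{equation}
For a bounded random variable $Y\ge0$ and $K\ge1$, the mean of the top $1/K$ fraction of $Y$, also known as its conditional value-at-risk \cite{RU}, is
\begin{equation}\label{eq:Lambda}
\Lambda_K(Y)=\int_0^\infty\min\{1,K\Pr\{Y>v\}\}\,dv=\min_{s\ge0}\big\{s+K\,\E(Y-s)_+\big\}.
\end{equation}
It is nondecreasing in $K$, and for all $s\ge0$
\begin{equation}\label{eq:Lambdaprop}
\E Y\le\Lambda_K(Y)\le K\,\E Y,\qquad \Lambda_K(Y)\ge s\min\{1,K\Pr\{Y\ge s\}\}.
\end{equation}

In this notation, \cite{CL} shows under Assumptions~\ref{as:smooth} and~\ref{as:lip} that Type 1 satisfies $\E_A\|A(S)-A(\widetilde S)\|\le2GH/n$ and
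\begin{gather}
\E_A\|A(S)-A(\widetilde S)\|^2\lesssim\epsilon_2^2:=G^2\Big(\frac{H^2}{n^2}+\frac{H^2}{Bmn}+\frac1{Bn}\sum_t\eta_t^2\Big),\label{eq:CLstab}\\
R-\hR\lesssim\min\Big\{\frac{G^2H}n,\ \epsilon_2\sqrt{L\hR}+L\epsilon_2^2\Big\}.\label{eq:CLgen}
\end{gather}
Under Assumption~\ref{as:h}, the two stability bounds also hold for the predictions of Type 2, with $GG_h$ in place of $G$.

\section{Algorithmic Stability of Bootstrap SGD}\label{sec:upper}

\subsection{Generalization Analysis for Types 1 and 2}

Our first theorem shows that the last two terms of $\epsilon_2^2$ are not needed in \eqref{eq:CLgen}. It does not use Assumption~\ref{as:lip}. The proof is in Section~\ref{sec:proofgen}.

\begin{theorem}[Generalization bounds]\label{thm:gen}
Let Assumption~\ref{as:smooth} hold, and put
\[
g_t^2=\E\big\|\nabla f(\bw_t^{(1)};z_{\iota_{1,t}})\big\|^2,\qquad \epsilon=\frac2n\sum_{t=1}^T\eta_tg_t .
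\]
For all $B$ and $m$, bootstrap SGD of Type 1 satisfies
\begin{equation}\label{eq:gen}
R-\hR\le\epsilon\sqrt{2LR}\le\epsilon\sqrt{2L\hR}+2L\epsilon^2 .
\end{equation}
If Assumption~\ref{as:h} holds and each $\ell(\cdot,y)$ is $L_\ell$-smooth, then Type 2 satisfies \eqref{eq:gen} with $L_\ell G_h^2$ in place of $L$.
\end{theorem}

\begin{remark}
For a $G$-Lipschitz loss we have $\epsilon\le2GH/n$. If $T\asymp n$ and $\eta_t\asymp n^{-1/2}$, then $\epsilon^2\lesssim G^2/n$, whereas $\epsilon_2^2\asymp G^2(\frac1n+\frac1{Bm})$. For instance, if $G=L=1$, $Bm\le\sqrt n$ and $\hR\lesssim1/n$, the bound on the gap improves from $n^{-1/2}$ to $n^{-1}$. For losses that are not Lipschitz, such as least squares, one can use $g_t^2\le2L\,\E f(\bw_t^{(1)};z_{\iota_{1,t}})$. The last expectation is the training error on the bootstrap sample. For Type 2, the bounds in \cite{CL} do not benefit from a small $\hR$ at all.
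\end{remark}

\begin{remark}
The proof combines the on-average analysis of Lei and Ying \cite{LY} with the observation, used in \cite{NKK} for Lipschitz losses, that the exposures add up to $H$ for every choice of the indices. A bound of a similar shape is known for full-batch gradient descent \cite{NHKK}. We avoid the variance terms by applying the Cauchy--Schwarz inequality before averaging over the indices.
\end{remark}

\begin{example}[Least squares]
Let $x$ be uniform on the standard basis of $\R^d$, let $f(\bw;z)=\frac12(1-\langle\bw,x\rangle)^2$, start at $0$, and assume $\mu\le1/3$. All coordinates stay in $[0,1]$, so $\epsilon\sqrt{2LR}\le2H/n$ with $L=1$. On the other hand, $R\ge\frac12(1-n/d)$, and \eqref{eq:moments} gives $\hR\le\frac12\E e^{-D}\le\frac12-\frac H{4n}$. Letting $d\to\infty$ shows that the first inequality in \eqref{eq:gen} is sharp up to a factor of $8$ for every $B$.
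\end{example}

\subsection{Stability Analysis for Trimmed Means and Type 3}

The stability of the mean is governed by the mean exposure $H/n$. For a trimmed mean, the upper tail of the exposure takes over this role. The next theorem is proved in Section~\ref{sec:proofupper}.

\begin{theorem}[Stability bounds]\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:lip} hold, aggregate by $M_r$, and let $S\sim\widetilde S$.
\begin{enumerate}
\item[(a)] We have
\[
\Big(\E_A\sup_x|h_S(x)-h_{\widetilde S}(x)|^2\Big)^{1/2}\le2GG_h\Big(\Lambda_{B/J}(D)+\frac{\sqrt{B\,\E D^2}}{J}\Big).
\]
\item[(b)] For every $x$ and every $q\ge1$,
\[
\E_A|h_S(x)-h_{\widetilde S}(x)|^q\le(2GG_h)^q\,\Lambda_\kappa(D^q).
\]
\item[(c)] With a fixed start, uniformly in $B$ and $r$,
\[
\stab(M_r)\lesssim GG_h\big(\mu+\Lambda_{\sqrt\nu}(D)\big).
\]
\end{enumerate}
\end{theorem}

Together with \eqref{eq:stabgen} and \eqref{eq:Lambdaprop}, this gives the following corollary.

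\begin{corollary}[Generalization bounds]\label{cor:gen}
Suppose in addition that each $\ell(\cdot,y)$ is $G_\ell$-Lipschitz. Then
\[
|R-\hR|\le2GG_hG_\ell\,\Lambda_\kappa(D)\le2GG_hG_\ell\,\frac{\kappa H}n .
\]
With a fixed start, we also have $|R-\hR|\lesssim GG_hG_\ell(\mu+\Lambda_{\sqrt\nu}(D))$.
\end{corollary}

\begin{remark}
For $r=0$ we have $\kappa=1$. Part (b) with $q=1$ then gives the $\ell_1$-bound $2GG_hH/n$ of \cite{CL}, and part (a) gives the $\ell_2$-bound of order $G_h\epsilon_2$. Trimming a quarter of the predictions at each end costs at most a factor of $2$ in either bound. For Type 3 with $B\ge4$ we have $\kappa=\sqrt B$. The proof of (b) also covers a single order statistic $v_{(k)}$, with $\kappa$ replaced by $B\max_u\Pr\{\Bin(B-1,u)=k-1\}$. It therefore applies to the endpoints of the confidence intervals proposed in \cite{CL}.
\end{remark}

\section{Lower Bounds for Robust Aggregation}\label{sec:lower}

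All lower bounds use \emph{Huber regression with threshold $\eta$}. Here $h_\bw(x)=\langle\bw,x\rangle$ with $\|x\|\le1$, and $\ell(a,y)=\rho(y-a)$, where $\rho(u)=u^2/(2\eta)$ for $|u|\le\eta$ and $\rho(u)=|u|-\eta/2$ otherwise. If $\eta_t\le\eta$, Assumptions~\ref{as:smooth}--\ref{as:lip} hold with $G=G_h=G_\ell=1$ and $L=1/\eta$. For a fixed start we will assume
\begin{equation}\label{eq:regime}
\bw_1^{(b)}=0,\qquad \eta_t\equiv\eta,\qquad\text{and}\qquad T\le m\ \text{ or }\ T\ge8m\log(n/m).
\end{equation}
For $m=n$ this places no restriction on $T$. Let $\stab^*(M)$ be the supremum of $\stab(M)$ over all problems that satisfy Assumptions~\ref{as:smooth}--\ref{as:lip} with $G=G_h=1$. The proofs for this section are in Section~\ref{sec:prooflower}.

\begin{theorem}[Optimal stability at a given robustness]\label{thm:minimax}
Assume \eqref{eq:regime}, so that $\nu=\min\{m,T\}$. For all $B$ and $0\le r<B/2$,
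\[
\inf_{M\ r\text{-robust}}\stab^*(M)\asymp\stab^*(M_r)\asymp\Lambda_K(D),\qquad
K=\min\Big\{\frac B{B-2r},\ \sqrt B,\ \max\Big\{\frac n\nu,\sqrt\nu\Big\}\Big\}.
\]
The lower bound already holds for Huber regression in $\R^2$.
\end{theorem}

\begin{corollary}[Classical bootstrap]\label{cor:explicit}
If $m=n\le T$, the three quantities in Theorem~\ref{thm:minimax} have the order \eqref{eq:headline}.
\end{corollary}

\begin{remark}
Let $B\ge m=n$ with $n$ large. The worst-case stability of Type 3 exceeds that of Type 2 by a factor of order $\log n/\log\log\log n$ if $T=n$, and of order $\log n/\log\log n$ if $T\ge n\log\log n$. In particular, the rate $H/n$ of \cite{CL} does not carry over to Type 3, nor to any other equally robust rule.
\end{remark}

A lower bound on stability does not by itself imply overfitting. The next theorem concerns the generalization gap directly.

\begin{theorem}[Lower bounds on the gap]\label{thm:genlower}
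Aggregate by $M_r$.
\begin{enumerate}
\item[(a)] Assume \eqref{eq:regime}, $\kappa\ge16$ and $\nu\le n/100$. There is a Huber regression problem with
\[
R-\hR\gtrsim\frac Hn\min\big\{\kappa,\sqrt{n/\nu}\big\}.
\]
\item[(b)] For arbitrary $n,m,B,r$ and step sizes, there are a Huber regression problem with threshold $\max_t\eta_t$ and a law of the starting points such that $R-\hR\gtrsim\Lambda_\kappa(D)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under \eqref{eq:regime} and with unit Lipschitz constants, part (a) and Corollary~\ref{cor:gen} show that the worst-case gap of Type 3 has exact order $\sqrt BH/n$ for $256\le B\le n/\nu$. In this range, additional bootstrap samples make the worst case worse. Part (b) shows that the first bound of Corollary~\ref{cor:gen} is sharp for all parameter values when random starts are allowed.
\end{remark}

\section{Discussion}\label{sec:discussion}

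For the averaging rules, $B$ and $m$ enter the bound \eqref{eq:gen} only through the risks and the gradients met in training. For robust rules they enter directly. Discarding a fixed fraction of the runs costs a constant factor in stability, whereas the median can lose a factor of order $\sqrt B$. A common starting point caps this loss, because the law of a bootstrap prediction then has no wide gap near its median. These worst-case results favour a trimmed mean whenever a breakdown point somewhat below $1/2$ is enough.

Some cases are not settled here. For a fixed start, our lower bounds need a constant step size and use losses with $L=1/\eta$. They also leave out the range $m<T<8m\log(n/m)$. Furthermore, we do not know whether the logarithmic factor in \eqref{eq:headline}, which is necessary for stability, is also necessary for the generalization gap with a fixed start.

\section{Proofs}\label{sec:proofs}

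We drop the index $b$ when only one run is involved.

\subsection{Proofs for Types 1 and 2}\label{sec:proofgen}

\begin{lemma}\label{lem:perturb}
Let Assumption~\ref{as:smooth} hold. Let $(\bw_t)$ and $(\bw_t')$ be SGD sequences with the same start that use examples $\zeta_t$ and $\zeta_t'$ at time $t$. If $\zeta_t=\zeta_t'$ for all $t\notin\mathcal T$, then
\[
\|\bw_{T+1}-\bw'_{T+1}\|\le\sum_{t\in\mathcal T}\eta_t\big(\|\nabla f(\bw_t;\zeta_t)\|+\|\nabla f(\bw'_t;\zeta'_t)\|\big).
\]
\end{lemma}
\begin{proof}
A gradient step of size at most $2/L$ on a convex $L$-smooth function is nonexpansive \cite{HRS}. Use this for $t\notin\mathcal T$ and the triangle inequality for $t\in\mathcal T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
A nonnegative $L$-smooth function $\varphi$ satisfies $\|\nabla\varphi\|^2\le2L\varphi$, since $0\le\varphi(u-\nabla\varphi(u)/L)\le\varphi(u)-\|\nabla\varphi(u)\|^2/(2L)$. This is the self-bounding property used in \cite{SST}. Hence $\sqrt\varphi$ is $\sqrt{L/2}$-Lipschitz, and $a^2-c^2\le2a(a-c)$ gives
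\begin{equation}\label{eq:self}
\varphi(u)-\varphi(v)\le\sqrt{2L\varphi(u)}\,\|u-v\|.
\end{equation}
Let $S^i$ be $S$ with $z_i$ replaced by an independent copy. Put $\bar L=L$ for Type 1 and $\bar L=L_\ell G_h^2$ for Type 2. Applying \eqref{eq:self} to $f(\cdot;z_i)$ or to $\ell(\cdot,y_i)$, respectively, we get
\begin{equation}\label{eq:onei}
\ell(h_{S^i}(x_i),y_i)-\ell(h_S(x_i),y_i)\le\sqrt{2\bar L\,\ell(h_{S^i}(x_i),y_i)}\cdot\frac1B\sum_b\|\bw^{(b)}(S^i)-\bw^{(b)}(S)\|.
\end{equation}
Let $\omega$ collect all indices and starting points. Let $R(\omega)$ and $\hR(\omega)$ be the risks conditional on $\omega$, and let $g_{b,t}(\omega)^2=\E[\|\nabla f(\bw_t^{(b)};z_{\iota_{b,t}})\|^2\mid\omega]$. The dataset $S^i$ has the law of $S$ and is independent of $z_i$. Therefore $\E[\ell(h_{S^i}(x_i),y_i)\mid\omega]=R(\omega)$ for every $i$. By Lemma~\ref{lem:perturb} and Minkowski's inequality, the average over $b$ in \eqref{eq:onei} has conditional $L^2$-norm at most
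\[
\frac2B\sum_{b,t}\eta_t\,\I[\iota_{b,t}=i]\,g_{b,t}(\omega).
\]
Apply the Cauchy--Schwarz inequality to \eqref{eq:onei} conditionally on $\omega$, and average over $i$. Since $\sum_i\I[\iota_{b,t}=i]=1$,
\[
R(\omega)-\hR(\omega)\le\sqrt{2\bar LR(\omega)}\cdot\frac2{nB}\sum_{b,t}\eta_tg_{b,t}(\omega).
\]
Now $\E[\sqrt{R(\omega)}\,g_{b,t}(\omega)]\le\sqrt R\,g_t$, which proves $R-\hR\le\epsilon\sqrt{2\bar LR}$. This implies $\sqrt R\le\sqrt{\hR}+\epsilon\sqrt{2\bar L}$, and the second inequality follows.
\end{proof}

\subsection{Proofs for Trimmed Means and Type 3}\label{sec:proofupper}

Let $u_1,\dots,u_B$ be independent and uniform on $(0,1)$, and let $u^*=u_{(k)}$ with $k$ drawn uniformly from $\{r+1,\dots,B-r\}$. The density of $u^*$ is
\[
\psi(u)=\frac BJ\Pr\{r\le\Bin(B-1,u)\le B-1-r\}.
\]
Write $Q_Y(u)=\inf\{v:\Pr\{Y\le v\}\ge u\}$ for the quantile function of $Y$. For i.i.d.\ copies $Y_b$ of a bounded $Y$, the representation $Y_b=Q_Y(u_b)$ shows that
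\begin{equation}\label{eq:quantile}
\E M_r(Y_1,\dots,Y_B)=\int_0^1Q_Y(u)\psi(u)\,du .
\end{equation}

\begin{lemma}\label{lem:psi}
The density $\psi$ is symmetric about $1/2$ and nondecreasing on $[0,1/2]$. It is at most $\kappa$ everywhere and at most $2$ outside $[1/4,3/4]$.
\end{lemma}
\begin{proof}
Symmetry is clear, and $\psi\equiv1$ if $r=0$. For $r\ge1$, the derivative of $\psi$ is a positive multiple of $(u(1-u))^{r-1}((1-u)^J-u^J)$, which gives the monotonicity. Hence $1\ge\int_{1/4}^{3/4}\psi\ge\psi(1/4)/2$. Clearly $\psi\le B/J$. Finally, every point probability of $\Bin(B-1,1/2)$ is at most $B^{-1/2}$, so $\psi\le\psi(1/2)\le\sqrt B$.
\end{proof}

In the rest of this subsection, $S$ and $\widetilde S$ differ in example $i$, the point $x$ is fixed, and $D_b=D_{b,i}$. Let $X_b$ and $\widetilde X_b$ be the predictions of run $b$ at $x$ for the two datasets, divided by $2GG_h$. Lemma~\ref{lem:perturb} gives $|\widetilde X_b-X_b|\le D_b$. Bold letters denote the corresponding vectors in $\R^B$.

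\begin{proof}[Proof of Theorem~\ref{thm:upper} (a) and (b)]
Put $\Delta_b=\widetilde X_b-X_b$. For $\tau\in[0,1]$, rank the numbers $X_b+\tau\Delta_b$, breaking ties by auxiliary independent uniform variables. Let $a_b(\tau)=1/J$ if the rank of $b$ lies in $\{r+1,\dots,B-r\}$, and $a_b(\tau)=0$ otherwise. These weights sum to one. Except at finitely many $\tau$, ties occur only between identical affine functions of $\tau$. Therefore
\[
M_r(\widetilde{\mathbf X})-M_r(\mathbf X)=\int_0^1\sum_ba_b(\tau)\Delta_b\,d\tau .
\]
By Jensen's inequality, for every $s\ge0$,
\begin{equation}\label{eq:path}
|M_r(\widetilde{\mathbf X})-M_r(\mathbf X)|^q\le s+\int_0^1\sum_ba_b(\tau)(D_b^q-s)_+\,d\tau .
\end{equation}

For (a), take $q=1$. The right-hand side is at most $s+J^{-1}\sum_b(D_b-s)_+$, which does not depend on $x$. For the best $s$, this variable has mean $\Lambda_{B/J}(D)$. Its variance is at most $B\,\E D^2/J^2$.

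For (b), fix $\tau$ and condition on run $b$ and its auxiliary variable. The other runs are i.i.d., so the rank of $b$ minus one has law $\Bin(B-1,u)$ for some $u\in[0,1]$. The conditional mean of $a_b(\tau)$ is thus $\psi(u)/B\le\kappa/B$. Hence the right-hand side of \eqref{eq:path} has mean at most $s+\kappa\,\E(D^q-s)_+$. Minimizing over $s$ gives (b).
\end{proof}

Part (c) rests on two lemmas. The first is a weak form of Harper's vertex-isoperimetric inequality \cite{Harper}, transferred to product spaces. We include a proof, by an induction in the style of \cite{CEK}.

\begin{lemma}\label{lem:iso}
Let $X=\varphi(\xi_1,\dots,\xi_N)$ with independent $\xi_l$, and suppose that changing one argument changes $\varphi$ by at most $s$. Then, for every $v$,
\[
\Pr\{X\le v\}\Pr\{X>v\}\le2\sqrt N\,\Pr\{v<X\le v+s\}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal A\subset\{0,1\}^N$ have density $a$, and let $\beta$ be the density of the points outside $\mathcal A$ that have a neighbour in $\mathcal A$. We claim that $\beta\ge c/\sqrt N$, where $c=a(1-a)$. This is clear for $N=1$. For $N\ge2$, let the two sections along the last coordinate have densities $a\pm\delta$ with $\delta\ge0$. Then $\beta\ge\delta$, so we may assume $\delta<c/\sqrt N$, and hence $\delta^2\le c/(4N)$. The induction hypothesis for the two sections gives
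\[
\beta\ge\frac{c-\delta^2}{\sqrt{N-1}}\ge\frac{c\,(1-\frac1{4N})}{\sqrt{N-1}}\ge\frac c{\sqrt N}.
\]

Now take independent copies $\xi^0,\xi^1$ of $\xi$. For $\sigma\in\{0,1\}^N$ put $\xi^\sigma=(\xi_l^{\sigma_l})_l$, and let $\mathcal A=\{\sigma:\varphi(\xi^\sigma)\le v\}$. Let $\sigma$ be uniform and let $\bar\sigma$ be its complement. Conditionally on $\xi^0,\xi^1$,
\[
\Pr\{\sigma\in\mathcal A,\ \bar\sigma\notin\mathcal A\}\le\min\{a,1-a\}\le2\sqrt N\beta\le2\sqrt N\,\Pr\{v<\varphi(\xi^\sigma)\le v+s\}.
\]
Take expectations, and note that $\xi^\sigma$ and $\xi^{\bar\sigma}$ are independent copies of $\xi$.
\end{proof}

Lemma~\ref{lem:iso} does not apply directly to a bootstrap run with $s\asymp\mu$, since SGD may visit one position of the bootstrap sample very often. We get around this by resampling in two stages.

\begin{lemma}\label{lem:nogap}
Assume a fixed start, and let $X=X_1$ or $X=-X_1$. For every $v$,
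\[
\Pr\{X\le v\}\Pr\{X>v\}\le26\sqrt\nu\,\Pr\{v<X\le v+3\mu\}.
\]
\end{lemma}
\begin{proof}
The variable $X$ is a function of $\mathbf i=(i_1,\dots,i_m)$ and $\mathbf j=(j_1,\dots,j_T)$. By Lemma~\ref{lem:perturb}, changing $\iota_t$ for $t\in\mathcal T$ changes $X$ by at most $\sum_{t\in\mathcal T}\eta_t$. Put $Y=\I[X\le v]$ and $\beta=\Pr\{v<X\le v+3\mu\}$.

Items of weight at most $2\mu$ and total weight at most $H$ can be split into at most $\nu+1\le2\nu$ groups of weight at most $3\mu$. Indeed, one can fill the groups in turn and close each as soon as its weight reaches $\mu$. First apply this to the times $t$ with weights $\eta_t$. Conditionally on $\mathbf i$, the resulting blocks of $\mathbf j$ are independent, so Lemma~\ref{lem:iso} yields
\[
\alpha_1:=\E\Var(Y\mid\mathbf i)\le2\sqrt{2\nu}\,\beta .
\]
Next give position $l\in[m]$ the weight $\sum_t\eta_t\I[j_t=l]$, and let $\mathcal H$ be the set of positions with weight above $2\mu$. Let $\mathcal G$ be generated by $\mathbf j$ and $(i_l)_{l\in\mathcal H}$. Conditionally on $\mathcal G$, the remaining $i_l$ are independent. Grouping them by weight, we obtain
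\[
\alpha_2:=\E\Var(Y\mid\mathcal G)\le2\sqrt{2\nu}\,\beta .
\]

Let $W=\E[Y\mid\mathbf i]$ have the Hoeffding decomposition $W=\sum_{U\subset[m]}W_U$ \cite{ES}. Its terms are orthogonal, and conditioning on $(i_l)_{l\in V}$ keeps exactly the terms with $U\subset V$. The mean weight of a position is $H/m\le\mu$, so Markov's inequality gives $\Pr\{U\not\subset\mathcal H\}\ge1/2$ for every $U\ne\emptyset$. Since $\mathbf j$ and $\mathbf i$ are independent,
\[
\frac12\Var W\le\sum_U\Pr\{U\not\subset\mathcal H\}\,\E W_U^2=\E\Var(W\mid\mathcal G)\le\E\big(W-\E[Y\mid\mathcal G]\big)^2\le2\alpha_1+2\alpha_2 .
\]
Thus $\Var Y=\alpha_1+\Var W\le5\alpha_1+4\alpha_2\le18\sqrt{2\nu}\,\beta\le26\sqrt\nu\,\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} (c)]
Let $X=X_1$ and $s=200\Lambda_{\sqrt\nu}(D)$. By \eqref{eq:Lambdaprop}, $\Pr\{D_1\ge s\}\le1/(200\sqrt\nu)$. Take $u\in[1/4,3/4]$ and $v=Q_X(u)$, so that $\Pr\{X\le v\}\ge u$. We have
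\[
\Pr\{X\le v+3\mu\}\ge u+\frac1{200\sqrt\nu}.
\]
This is immediate if $\Pr\{X\le v\}>4/5$. Otherwise $\Pr\{X\le v\}\Pr\{X>v\}\ge4/25$, and it follows from Lemma~\ref{lem:nogap}. Consequently $\Pr\{X+D_1\le v+3\mu+s\}\ge u$, which means that
\[
Q_{X+D_1}(u)-Q_X(u)\le3\mu+s\qquad\text{for }u\in[1/4,3/4].
\]
On the whole of $(0,1)$ this difference is nonnegative and has integral $\E D$. By \eqref{eq:quantile} and Lemma~\ref{lem:psi},
\[
\E M_r(\mathbf X+\mathbf D)-\E M_r(\mathbf X)\le3\mu+s+2\,\E D\lesssim\mu+\Lambda_{\sqrt\nu}(D).
\]
The same argument for $-X_1$ bounds $\E M_r(\mathbf X)-\E M_r(\mathbf X-\mathbf D)$. As $M_r$ is nondecreasing in each entry, both $M_r(\mathbf X)$ and $M_r(\widetilde{\mathbf X})$ lie between $M_r(\mathbf X-\mathbf D)$ and $M_r(\mathbf X+\mathbf D)$. This proves (c).
\end{proof}

\subsection{Proofs of the Lower Bounds}\label{sec:prooflower}

Put $\gamma=2/\kappa$.

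\begin{lemma}\label{lem:vote}
Let $M$ be $r$-robust and let $Y_1,\dots,Y_B$ be i.i.d. If $\Pr\{Y_1\ge v\}\ge\frac12+\gamma$, then $\Pr\{M(\mathbf Y)\ge v\}\ge8/9$. The same holds with ``$\le v$'' in both places.
\end{lemma}
\begin{proof}
It suffices that at least $B-r=(B+J)/2$ of the $Y_b$ lie on the stated side of $v$. Their number has mean at least $B/2+2\max\{J,\sqrt B\}\ge B-r+\frac32\sqrt B$ and variance at most $B/4$. Apply Chebyshev's inequality.
\end{proof}

Except in the proof of Theorem~\ref{thm:genlower} (b), the step size is constant from now on. We measure parameters, labels and predictions in units of $\eta$, which preserves $r$-robustness, and so assume $\eta=1$. Then $\mu=\max\{1,T/m\}$. With $p=\nu/n$, we have $\E D=\mu p$. The inequality $\Pr\{D>0\}\ge(\E D)^2/\E D^2$, together with \eqref{eq:moments} and a union bound, gives
\begin{equation}\label{eq:hit}
p/3\le\Pr\{D\ge1\}\le p .
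\end{equation}
Let $N\sim\Bin(m,1/n)$ count the copies of example $n$ in the bootstrap sample. Given $N$, the law of $D$ is $\Bin(T,N/m)$. We use three further facts.
\begin{enumerate}
\item[(F1)] A binomial variable $Z$ satisfies $\Pr\{Z\ge\lfloor\E Z\rfloor\}\ge1/2$ \cite{KB}.
\item[(F2)] Any two events that are increasing in $(\iota_1,\dots,\iota_T)$ are nonnegatively correlated. Indeed, sorting $i_1,\dots,i_m$ does not change the law of this sequence, and $i_{(j_t)}$ is nondecreasing in each $i_l$ and in $j_t$. The claim is then Harris's inequality for nondecreasing functions of independent variables \cite{EPW}.
\item[(F3)] In Huber regression, a step on the example $(e_l,\theta)$ replaces a coordinate $w_l\le\theta$ by $\min\{w_l+1,\theta\}$ and changes nothing else. Here $e_l$ is a standard basis vector. A step on $(0,0)$ has no effect.
\end{enumerate}

\begin{lemma}\label{lem:excess}
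For every integer $s\ge1$, we have $\E(D-2s)_+\le13\mu\Pr\{D\ge s\}$.
\end{lemma}
\begin{proof}
A binomial variable $Z$ with mean $\lambda$ satisfies $\Pr\{Z=k+1\}\le\frac\lambda{k+1}\Pr\{Z=k\}$ for integers $k\ge\lambda$. Summing geometric series gives $\E(Z-k)_+\le\Pr\{Z\ge k\}$ for integers $k\ge2\lambda$. Since $\E N\le1$, it also gives $\E(N-a)_+\le2\Pr\{N>a\}$ for all real $a\ge0$.

Now let $\lambda=TN/m$. If $\lambda\le s$, then $\E[(D-2s)_+\mid N]\le\Pr\{D\ge s\mid N\}$. If $\lambda>s$, the choice $k=\lceil2\lambda\rceil$ gives $\E[(D-2s)_+\mid N]\le2(\lambda-s)+2$. Hence
\[
\E(D-2s)_+\le\Pr\{D\ge s\}+(4T/m+2)\Pr\{\lambda>s\}.
\]
By (F1), $\Pr\{\lambda>s\}\le2\Pr\{D\ge s\}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $V=\#\{t:\iota_t>n/2\}$. There is a universal constant $C_1$ such that $\Pr\{V\in\mathcal I\}\le C_1s/(\mu\sqrt\nu)$ for every set $\mathcal I$ of $s\ge\mu$ consecutive integers.
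\end{lemma}
\begin{proof}
The count $N'=\#\{l:i_l>n/2\}$ is binomial with $m$ trials and success probability in $[1/2,2/3]$. Given $N'$, the law of $V$ is $\Bin(T,N'/m)$.

Let $T\le m$, so that $\mu=1$ and $\nu=T$. By Chebyshev's inequality, $N'/m\in[1/4,3/4]$ except with probability $O(1/m)$. On this event every conditional point probability of $V$ is $O(T^{-1/2})$, which suffices.

Let $T>m$, so that $\mu=T/m$ and $\nu=m$. Then
\[
\Pr\{V\in\mathcal I\}\lesssim\frac1{\sqrt m}\sum_{k=0}^m\Pr\{\Bin(T,k/m)\in\mathcal I\}.
\]
For independent uniform variables $\xi_1,\dots,\xi_T$, the set of $u\in[0,1]$ with $\#\{t:\xi_t\le u\}\in\mathcal I$ is an interval of expected length at most $s/(T+1)$. The sum is the expected number of points $k/m$ in this interval. It is therefore at most $1+ms/T\le2s/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} We have $\Pr\{D\ge\mu/2\}\ge p/6$. For $T\le m$ this follows from \eqref{eq:hit}. For $T>m$ it follows from $\Pr\{N\ge1\}\ge p/3$ and (F1). By \eqref{eq:Lambdaprop}, $\mu\le12\Lambda_{1/p}(D)$. Parts (b) and (c) of Theorem~\ref{thm:upper} now give $\stab^*(M_r)\lesssim\Lambda_K(D)$.

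For the lower bound, let $M$ be any $r$-robust rule and consider Huber regression in $\R^2$.

\emph{Step 1: $\stab(M)\gtrsim\mu\min\{1,\kappa p\}$.} For $0\le k\le n$, let $S_k$ consist of $k$ copies of $(e_1,\theta)$ followed by $n-k$ copies of $(0,0)$. Then $S_k\sim S_{k+1}$. By (F3), a run on $S_k$ predicts $\min\{U_k,\theta\}$ at $e_1$, where $U_k=\#\{t:\iota_t\le k\}$.

Suppose first that $\gamma+p>1/4$, so that $\min\{1,\kappa p\}\le16p$. Take $\theta=T$. All runs predict $0$ on $S_0$ and $T$ on $S_n$. The triangle inequality gives $\stab(M)\ge T/n=\mu p$, as required.

Now suppose that $\gamma+p\le1/4$, and take $\theta=\mu/2$. Put $\pi_k=\Pr\{U_k\ge1\}$, so that $\pi_0=0$ and $\pi_n=1$. We have
\begin{equation}\label{eq:valley}
\Pr\{U_k\ge\theta\}\ge\pi_k-p .
\end{equation}
For $T\le m$ this holds because $\theta=1/2$. For $T>m$, the event $U_k\ge1$ requires some $i_l\le k$. Given any such bootstrap sample, Chernoff's bound and \eqref{eq:regime} show that $U_k<\theta$ has probability at most $e^{-\mu/8}\le m/n=p$.

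By symmetry, (F2) and \eqref{eq:hit}, for $k<n$,
\[
\pi_{k+1}-\pi_k=\Pr\{U_k=0,\ D\ge1\}\ge(1-\pi_k)p/3 .
\]
Let $k_0$ be the largest $k$ with $\pi_k\le\frac12-\gamma$, and let $k_1$ be the smallest $k$ with $\pi_k\ge\frac12+\gamma+p$. For $k<k_1$ we have $\pi_k<3/4$, and hence $\pi_{k+1}-\pi_k\ge p/12$. It follows that
\begin{equation}\label{eq:window}
k_1\le\frac{10}p,\qquad k_1-k_0\le2+\frac{12(2\gamma+p)}p=14+\frac{48}{\kappa p}.
\end{equation}
By Lemma~\ref{lem:vote} and \eqref{eq:valley},
\begin{equation}\label{eq:ends}
\Pr\{h_{S_{k_0}}(e_1)=0\}\ge8/9,\qquad\Pr\{h_{S_{k_1}}(e_1)=\theta\}\ge8/9 .
\end{equation}
Thus $(k_1-k_0)\stab(M)\ge7\theta/9$, which completes Step 1.

\emph{Step 2: large exposures.} Put $K'=\min\{\kappa,\sqrt\nu\}$ and $C_0=2C_1+8$. We show that $\stab(M)\gtrsim s$ for every integer $s\ge\mu$ with
\begin{equation}\label{eq:star}
\Pr\{D\ge s\}\ge\frac{C_0s}{\mu K'} .
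\end{equation}
This condition forces $\kappa\ge8$, so $\gamma\le1/4$. Let $V$ be as in Lemma~\ref{lem:anti}, and let $\theta\ge0$ be the largest integer with $\Pr\{V\ge\theta\}\ge\frac12+\gamma$. Then $\Pr\{V\le\theta\}>\frac12-\gamma$.

Define $S$ by $z_i=(0,0)$ for $i\le n/2$ and $z_i=(e_1,\theta)$ for $i>n/2$. Obtain $\widetilde S$ by replacing $z_n$ with $(e_2,T)$. At $x=(e_1-e_2)/\sqrt2$, the predictions of one run, multiplied by $\sqrt2$, are
\[
Y=\min\{V,\theta\},\qquad\widetilde Y=\min\{V-D,\theta\}-D\le Y-D .
\]
We have $\Pr\{Y\ge\theta\}\ge\frac12+\gamma$. Lemma~\ref{lem:anti}, (F2) and \eqref{eq:star} give
\begin{align*}
\Pr\{\widetilde Y\le\theta-s\}&\ge\Pr\{V\le\theta-s\}+\Pr\{V\ge\theta,\ D\ge s\}\\
&\ge\frac12-\gamma-\frac{C_1s}{\mu\sqrt\nu}+\frac{C_0s}{2\mu K'}\ge\frac12-\gamma+\frac4{K'}\ge\frac12+\gamma .
\end{align*}
By Lemma~\ref{lem:vote}, $h_S(x)-h_{\widetilde S}(x)\ge s/\sqrt2$ with probability at least $7/9$. This completes Step 2.

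\emph{Step 3: conclusion.} If $K\le1/p$, then $\Lambda_K(D)\le K\mu p\le\mu\min\{1,\kappa p\}$, and Step 1 suffices. Otherwise $K=K'$ and $\kappa p>1$, so Step 1 gives $\stab(M)\gtrsim\mu$. Let $s_0$ be the smallest integer $s\ge\mu$ that violates \eqref{eq:star}. Either $s_0=\lceil\mu\rceil$, or Step 2 applies to $s_0-1$. In both cases $\stab(M)\gtrsim s_0$. Finally, \eqref{eq:Lambda} and Lemma~\ref{lem:excess} give
\[
\Lambda_K(D)\le2s_0+13\mu K\Pr\{D\ge s_0\}\le(2+13C_0)s_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Here $\mu=T/n=\E D\ge1$ and $K=\min\{\kappa,\sqrt n\}$. If $K$ is below any fixed constant, then $\Lambda_K(D)$ and \eqref{eq:headline} both have order $\mu$. So let $K$ be large, and put $\lambda=\log\log K$ and $a=\log(1+\lambda/\mu)$. We must show that $\Lambda_K(D)\asymp a^{-1}\log K$.

Conditioning on $N$ gives
\[
\E e^{aD}\le\E e^{\mu N(e^a-1)}=\E e^{\lambda N}\le\exp(e^\lambda-1)\le K .
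\]
Hence $\Lambda_K(D)\le\int_0^\infty\min\{1,K^2e^{-av}\}\,dv=(2\log K+1)/a$.

For the converse, let $Z$ be binomial with at least $k\ge1$ trials and positive mean. Form $k$ disjoint groups of trials, each containing at least a fraction $1/(2k)$ of them, and require a success in each group. This gives
\begin{equation}\label{eq:binlow}
\Pr\{Z\ge k\}\ge\big(1-e^{-\E Z/(2k)}\big)^k\ge(1+2k/\E Z)^{-k}.
\end{equation}
With $j=\lceil\log K/(4\lambda)\rceil\le n$, we get $\Pr\{N\ge j\}\ge(1+2j)^{-j}\ge K^{-1/2}$.

If $\mu\ge\lambda$, take $k=\lfloor\mu j\rfloor$. Then $a\asymp\lambda/\mu$, and $\Pr\{D\ge k\mid N\ge j\}\ge1/2$ by (F1). If $\mu<\lambda$, take $k=\lfloor\log K/(12a)\rfloor$. Since $\log2\le a\le\log(1+\lambda)$, we have $1\le k\le T$ and $2k/(\mu j)\le\lambda/\mu$. So \eqref{eq:binlow} gives $\Pr\{D\ge k\mid N\ge j\}\ge e^{-ak}\ge K^{-1/12}$. In both cases $k\gtrsim a^{-1}\log K$ and $\Pr\{D\ge k\}\ge1/K$. By \eqref{eq:Lambdaprop}, $\Lambda_K(D)\ge k$.
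\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genlower} (a)]
The assumptions give $\gamma\le1/8$, $p\le1/100$ and $n\ge100$. We may therefore use $\theta=\mu/2$ and $S_k,k_0,k_1$ from Step 1 above. Put $\phi(k)=\E_A\,\rho(\theta-h_{S_k}(e_1))$. This function is nonincreasing because $M_r$ is monotone. By \eqref{eq:ends},
\[
\phi(k_0)-\phi(k_1)\ge\tfrac79\rho(\theta)\gtrsim\mu .
\]
Since $k/n\le\pi_k\le kp$, we have $k_0\ge1/(4p)$ and $k_1-1<3n/4$.

Split $\{k_0,\dots,k_1-1\}$ into blocks of $\lceil p^{-1/2}\rceil$ consecutive integers, the last one possibly shorter. By \eqref{eq:window}, there are $O(1+1/(\kappa\sqrt p))$ blocks. So one block $\mathcal I$, with first element $k^*$, satisfies
\[
\sum_{k\in\mathcal I}\big(\phi(k)-\phi(k+1)\big)\gtrsim\mu\min\{1,\kappa\sqrt p\}.
\]
Let $\alpha=k^*/(n-1)\le4/5$ and $d=\lfloor1/\alpha\rfloor$, so that $d\alpha\ge1/2$. Let the data distribution give mass $\alpha$ to each $(e_l,\theta)$, $l\in[d]$, and the remaining mass to $(0,0)$.

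The loss at $(0,0)$ vanishes. By (F3) and symmetry, the expected loss at $(e_l,\theta)$ is $\phi(k)$ if $S$ contains $k$ copies of that example. The number of copies among $z_1,\dots,z_{n-1}$ is $Z\sim\Bin(n-1,\alpha)$. Hence
\[
\hR=d\alpha\,\E\phi(Z+1),\qquad R=d\alpha\,\E\big[(1-\alpha)\phi(Z)+\alpha\phi(Z+1)\big],
\]
and $R-\hR\ge\frac1{10}\E[\phi(Z)-\phi(Z+1)]$. For $k\in\mathcal I$, Stirling's formula and the bound of relative entropy by $\chi^2$-divergence give
\[
\Pr\{Z=k\}\gtrsim\frac1{\sqrt k}\exp\Big(-\frac{(k-k^*)^2}{k^*(1-\alpha)}\Big)\gtrsim\sqrt p ,
\]
because $1/(4p)\le k^*\le k\le10/p$ and $(k-k^*)^2\le1/p$. Thus $R-\hR\gtrsim\mu p\min\{p^{-1/2},\kappa\}$, and $\mu p=H/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genlower} (b)]
Work in $\R^{d+1}$ with basis $e_0,\dots,e_d$. Let $x=(e_0+e_\xi)/\sqrt2$ with $\xi$ uniform on $[d]$, and let $y=2H+\max_t\eta_t$. Start run $b$ at $\sqrt2H\sigma_be_0$, where $\sigma_b$ is uniform on $\{0,1\}$. All predictions on the support stay in $[0,2H]$, where the loss is affine with slope $-1$. So step $t$ adds $\eta_t$ times the current input to the parameter.

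As $d\to\infty$, the training inputs and the test input are distinct with probability tending to one. In that case run $b$ predicts $H\sigma_b+H/2$ at the test point and $H\sigma_b+H/2+D_{b,i}/2$ at $x_i$. Therefore
\[
\lim_{d\to\infty}(R-\hR)=\E\big[M_r\big((H\sigma_b+D_{b,n}/2)_b\big)-M_r\big((H\sigma_b)_b\big)\big].
\]
We can represent $\sigma_b=\I[u_b>1/2]$ and $D_{b,n}=Q_D(2u_b-\sigma_b)$ with independent uniform $u_b$. Since $0\le D\le H$, both $H\sigma_b$ and $H\sigma_b+D_{b,n}/2$ are nondecreasing functions of $u_b$. Hence the limit equals $\E D^*/2$, where $D^*=Q_D(2u^*-\I[u^*>1/2])$.

We have $\Pr\{|u^*-\frac12|\le\gamma\}\ge7/9$. This is trivial if $\gamma\ge1/2$, and otherwise follows from Lemma~\ref{lem:vote} applied to the rules $\bv\mapsto v_{(k)}$, $r<k\le B-r$. By Lemma~\ref{lem:psi}, the function $a\mapsto\Pr\{|u^*-\frac12|\le a\}$ is concave on $[0,\infty)$. Writing $\delta=\Pr\{D>v\}$, we obtain
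\[
\Pr\{D^*>v\}\ge\Pr\Big\{\frac{1-\delta}2<u^*<\frac12\Big\}\ge\frac7{18}\min\Big\{1,\frac{\delta}{2\gamma}\Big\}\ge\frac7{72}\min\{1,\kappa\delta\}.
\]
Integrating over $v\ge0$ gives $\E D^*\ge\frac7{72}\Lambda_\kappa(D)$. It remains to take $d$ large.
\end{proof}

\end{document}
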